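\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\ns}{\nu^\star}
\newcommand{\fs}{f^\star}
\newcommand{\ul}{\underline{\lambda}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Cost-Independent Length Bounds for Augmented Lagrangian Algorithms on Separable Convex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the state of an augmented Lagrangian algorithm travels while it minimizes a sum of $m$ scalar convex costs under affine equality constraints of full row rank. We assume that a KKT point exists. For the cluster-based distributed algorithm of Moradian and Kia, run with a common penalty parameter on costs with locally Lipschitz derivatives, we prove that every trajectory has length $O(\kappa+\sqrt{m\log m})$ times its initial distance to a solution. Here $\kappa$ is an explicit function of the constraint matrix and the communication graphs, and the hidden constant depends only on the gains and the size of the constraint weights. The factor is the same for all costs and needs neither strong convexity nor an error bound. In the worst case it is optimal up to $\sqrt{\log m}$, and no such factor exists for nonseparable costs. Bounds of the same form hold for the primal-dual hybrid gradient and Douglas--Rachford methods, with nonsmooth costs and box constraints. For the multiplier sequence of the classical method of multipliers, the conditioning of the constraints enters only through a logarithm. We also show that every problem in this class satisfies a Kurdyka--\L{}ojasiewicz inequality.
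\end{abstract}

\section{Introduction}

Let $\VV=\{1,\dots,N\}$ be the agents of a connected undirected network. Agent $i$ is a cluster of $n^i$ subagents, each of which controls one scalar. With $m=\sum_i n^i$, the problem of interest is
\begin{subequations}\label{eq:prob}
\begin{align}
&\min_{x\in\R^m}\ f(x)=\sum\nolimits_{i=1}^N\sum\nolimits_{l=1}^{n^i}f^i_l(x^i_l),\quad\text{subject to}\\
&Wx=w^1x^1+\dots+w^Nx^N=b,
\end{align}
\end{subequations}
where $w^i\in\R^{p\times n^i}$ and each $f^i_l$ is convex. Bounds on $x^i_l$ are included in $f^i_l$, either by a penalty or by the value $+\infty$. Problem~\eqref{eq:prob} covers economic dispatch, convex-cost network flow and linear programming.

Moradian and Kia~\cite{MK} solve~\eqref{eq:prob} by a continuous-time augmented Lagrangian algorithm in which each constraint is handled on its own subgraph. For convex costs their guarantee is asymptotic convergence. This says little about the transient, which matters when the state sets the output of physical units. The total movement of the set points and the accumulated mismatch $\int_0^\infty\|Wx-b\|\,dt$ are both controlled by the \emph{length} of the trajectory. The usual Lyapunov argument only bounds the integral of the squared mismatch, so it leaves open whether these two quantities are even finite.

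Exponential convergence gives finite length. It is known for smooth strongly convex costs~\cite{MK,Yar}, under metric regularity conditions~\cite{YX}, and for linear programs~\cite{AHLL,Hinder}. The rates depend on the costs and deteriorate as the problem approaches degeneracy. For linear programs, \cite{CHTV} reduces this dependence to a logarithm, using a different algorithm that fixes variables. For general convex costs, the steps of splitting methods are square summable, and the resulting rate is essentially sharp~\cite{DY}; see also~\cite{CSYZZ}.

Three other approaches to length are relevant. First, gradient and proximal point trajectories of convex functions are self-contracted, which gives a length bound exponential in the dimension~\cite{MP,DDDL}. For separable costs \emph{without} coupling constraints the factor is $\sqrt m$~\cite{GBR}. Primal-dual trajectories spiral and need not be self-contracted. Second, bounded trajectories of descent methods have finite length under the Kurdyka--\L{}ojasiewicz (KL) inequality~\cite{ABS}. This requires a descent function, and the inequality fails for some smooth convex functions of two variables~\cite{BDLM}. Third, products of finitely many linear paracontractions have bounded variation~\cite{VEB,GT}. By writing the error dynamics as a linear inclusion, one can deduce from~\cite{VEB} that the Douglas--Rachford method has finite length on~\eqref{eq:prob}, with an unquantified constant.

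In this paper we show that separability is enough to bound the length uniformly over all costs, and we determine the worst-case order of the bound up to a logarithm. The constraint matrix enters through the constant $\omega$ that~\cite{MK} uses to bound Lagrange multipliers. The proof has two parts. We first attach to each state a nearby primal feasible point and a nearby dual feasible point. Up to corrections quadratic in the speed, their duality gap decreases as it would along a gradient flow. We then write this gap as an integral of the slopes of $2m$ scalar convex functions. Each slope contributes a geometric series over the successive halvings of the speed, so the contributions of all time scales have a finite sum.

There are two main contributions.
(a) For the algorithm of~\cite{MK} with a common penalty parameter and costs with locally Lipschitz derivatives, we bound the length by $O(\kappa+\sqrt{m\log m})$ times the initial error (Theorem~\ref{thm:flow}). Both $\kappa$ and $\sqrt m$ are necessary (Proposition~\ref{prop:lower}).
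(b) For arbitrary closed proper convex scalar costs, we obtain cost-independent bounds for three standard discrete-time methods (Theorem~\ref{thm:disc}) and prove a KL inequality (Theorem~\ref{thm:KL}). For the method of multipliers and an integer matrix $W$, the factor is polynomial in the encoding length of $W$, whereas self-contractedness gives a factor exponential in $p$. All results assume that $W$ has full row rank and that a KKT point exists.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $A^+$ for the pseudoinverse of $A$. When the owner of a variable is irrelevant, we number the scalar costs $f_1,\dots,f_m$. For a closed proper convex function $h$, its subdifferential is $\partial h$, its conjugate is $h^*$, and $\prox_h(a)=\argmin_x h(x)+\frac12\|x-a\|^2$. The dual function of~\eqref{eq:prob} is $\Phi(\nu)=\inf_x f(x)+\ip{\nu}{Wx-b}$. A \emph{basis} is an invertible $p\times p$ column submatrix $W_B$ of $W$. We set
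\[
\omega=\min_{\text{bases }W_B}\sigma_{\min}(W_B),\qquad \bar w=\max_{i\in\VV}\|w^i\|.
\]
Every column of $W$ has norm at most $\bar w$, and $\bar w\le\|W\|$.

We use the duality theorem of monotropic programming~\cite[Chapter~11]{Rock}: \emph{if all $f_j$ are closed, proper and convex and some $x$ with $Wx=b$ has finite cost, then the infimum in~\eqref{eq:prob} equals $\sup_\nu\Phi(\nu)$.} No constraint qualification is required.

As in~\cite{MK}, constraint $k\in\{1,\dots,p\}$ is assigned a connected, undirected, weighted subgraph $\GG_k$, which we call its \emph{layer}. Its node set $\VV_k$ contains every agent $l$ for which the $k$th row $[w^l]_k$ of $w^l$ is nonzero. Let $L_k$ be its Laplacian, let $\beta_k>0$ be a gain, and put $L=\operatorname{Blkdiag}(\beta_kL_k)$ and $\bar N=\max_k|\VV_k|$. We denote the largest eigenvalue of $L$ by $\bar\lambda$ and the smallest positive one by $\ul$, with $\ul=\infty$ if $L=0$. For vectors indexed by the pairs $(k,l)$ with $l\in\VV_k$, define
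\[
(\Psi x)^l_k=[w^l]_kx^l,\qquad (Sv)_k=\sum\nolimits_{l\in\VV_k}v^l_k .
\]
Then $S\Psi=W$, $\ker S=\operatorname{range}L$, $\|\Psi\|\le\bar w$ and $\|S\|=\sqrt{\bar N}$.

\section{Length of Augmented Lagrangian Solvers}\label{sec:main}

We begin with the distributed continuous-time algorithm and then turn to nonsmooth costs. The following conditions are in force throughout.

\begin{assump}[Problem specifications]\label{ass}
Each $f_j:\R\to\R\cup\{+\infty\}$ is closed, proper and convex, and $W$ has full row rank. There is a KKT pair $(\xs,\ns)$, that is, $-W^\top\ns\in\partial f(\xs)$ and $W\xs=b$. We write $\fs=f(\xs)$.
\end{assump}

Fix $\bar b$ with $S\bar b=b$. With a common penalty parameter $\rho>0$, the algorithm of~\cite{MK} reads
\begin{subequations}\label{eq:alg}
\begin{align}
\dot y&=Lv,\\
\dot v&=q-Lv,\qquad\qquad q=\Psi x-\bar b-y,\\
\dot x&=-(1+\rho)\big(\nabla f(x)+\Psi^\top v\big)-\rho\,\Psi^\top q ,
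\end{align}
\end{subequations}
with $Sy(0)=0$. Here $v^l_k$ is agent $l$'s copy of the $k$th multiplier, and $q$ collects the local mismatches. We have $Sy\equiv0$ and $Sq=Wx-b$. The equilibria with $Sy=0$ are the points
\[
\zeta^\star=(\xs,v^\star,y^\star)=(\xs,\,S^\top\ns,\,\Psi\xs-\bar b),
\]
where $(\xs,\ns)$ is a KKT pair. States $\zeta=(x,v,y)$ with $Sy=0$ are measured in the norm
\[
\|\zeta\|_L^2=\|x\|^2+\|v\|^2+y^\top L^+y .
\]
The condition number in our bound is
\begin{equation}\label{eq:kappa}
\kappa=\Big(1+\frac1{\sqrt{\ul}}\Big)\Big(1+\frac{\sqrt{\bar N}}{\omega}\Big).
\end{equation}

\begin{thm}[Length of the trajectories of~\eqref{eq:alg}]\label{thm:flow}
Let Assumption~\ref{ass} hold, and let each $f_j$ be finite and differentiable with a locally Lipschitz derivative. Every solution of~\eqref{eq:alg} with $Sy(0)=0$ satisfies, for every equilibrium $\zeta^\star$ as above,
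\begin{equation}\label{eq:main}
\int_0^\infty\|\dot\zeta(t)\|_L\,dt\le C\big(\kappa+\sqrt{m\ln(2m)}\big)\,\|\zeta(0)-\zeta^\star\|_L .
\end{equation}
The constant $C$ depends only on $\rho$ and on upper bounds for $\bar w$ and $\bar\lambda$.
\end{thm}

\begin{rem}[Accumulated mismatch and penalty functions]
Since $Wx-b=S\dot v$, the integral $\int_0^\infty\|Wx-b\|\,dt$ is at most $\sqrt{\bar N}$ times the right side of~\eqref{eq:main}. The theorem also applies when bounds on the variables are enforced by the $\epsilon$-exact penalty of~\cite{MK}. The penalty weight and $\epsilon$ then affect the estimate only through the location of $\zeta^\star$.
\end{rem}

Theorem~\ref{thm:flow} is proved in Appendix~A from the three lemmas below. We call $(x,\nu)$ a \emph{$(c,d)$-pair} if
\[
c-W^\top\nu\in\partial f(x),\qquad Wx=b-d .
\]
Thus $(c,d)$ is a KKT residual of $(x,\nu)$. Equivalently, $(x,\nu)$ is a KKT pair for the cost $f-\ip{c}{\cdot}$ and the demand $b-d$. Monotonicity of $\partial f$ shows that a $(c,d)$-pair and a $(c^\circ,d^\circ)$-pair satisfy
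\begin{equation}\label{eq:mono}
\ip{c-c^\circ}{x-x^\circ}+\ip{d-d^\circ}{\nu-\nu^\circ}\ge0 .
\end{equation}
The first lemma is a primal-dual form of the classical proximity argument; see~\cite{HS,ENV}.

\begin{lem}[Exchange of residuals]\label{lem:ex}
Let $(x,\nu)$ be a $(c,d)$-pair and let $(x^\circ,\nu^\circ)$ be a $(c^\circ,d^\circ)$-pair. Then there is a $(c,d^\circ)$-pair $(\tilde x,\tilde\nu)$ with
\[
\|\tilde x-x\|\le\|d-d^\circ\|/\omega,\qquad\|\tilde\nu-\nu^\circ\|\le\|c-c^\circ\|/\omega .
\]
\end{lem}

\begin{proof}
Say that $a$ \emph{conforms} to $a'$ if $a_ja'_j\ge0$ for all $j$, and $a_j=0$ whenever $a'_j=0$.

Consider minimizing $f(x')-\ip{c}{x'}$ subject to $Wx'=b-d^\circ$. The point $x^\circ$ is feasible and has finite cost. On the feasible set the objective differs by a constant from $f(x')-\ip{c-W^\top\nu}{x'}$, whose $j$th term is convex and minimal at $x_j$. Given a feasible $x'$, consider the polyhedron of all $a$ that conform to $x'-x$ and satisfy $Wa=d-d^\circ$. It contains $x'-x$ and contains no line. Each vertex is supported on the columns of some basis, so it has norm at most $\|d-d^\circ\|/\omega$. Write $x'-x=a+a^\infty$, where $a$ is a convex combination of vertices and $a^\infty$ is a recession direction. Both conform to $x'-x$, so $x_j+a_j$ lies between $x_j$ and $x'_j$. Hence $x+a$ is feasible and no worse than $x'$. By compactness and lower semicontinuity, there is a minimizer $\tilde x$ within the stated distance of $x$.

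Up to a constant, the dual problem is to minimize $f^*(t)-\ip{t}{x^\circ}$ over the points $t=c-W^\top\nu'$. This objective is finite at $\nu'=\nu$, and its $j$th term is minimal at $t^\circ_j$, where $t^\circ=c^\circ-W^\top\nu^\circ$. Given $\nu'$, consider the polyhedron of all $a\in\R^p$ for which $c-c^\circ-W^\top a$ conforms to $t-t^\circ$. It contains $\nu'-\nu^\circ$, and it contains no line because $W$ has rank $p$. Each vertex solves $W_B^\top a=(c-c^\circ)_B$ for a basis, so it has norm at most $\|c-c^\circ\|/\omega$. Decompose $\nu'-\nu^\circ=a+a^\infty$ as before. Then $-W^\top a^\infty$ conforms to $t-t^\circ$, so each coordinate of $c-W^\top(\nu^\circ+a)$ lies between $t^\circ_j$ and $t_j$. Hence there is a dual optimum $\tilde\nu$ within the stated distance of $\nu^\circ$.

By the duality theorem there is no duality gap, so $(\tilde x,\tilde\nu)$ is a KKT pair of this problem.
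\end{proof}

Now fix a KKT pair $(\xs,\ns)$ and center the costs at it:
\[
g_j(\xi)=f_j(\xs_j+\xi)-f_j(\xs_j)+(W^\top\ns)_j\,\xi,\qquad g_{m+j}=g_j^*,\qquad j=1,\dots,m .
\]
All $2m$ functions are closed, convex and nonnegative, and they vanish at $0$. Put $g(e)=\sum_{j=1}^{2m}g_j(e_j)$.

Let $(x,\nu)$ be a $(c,d)$-pair. Applying Lemma~\ref{lem:ex} to it and to $(\xs,\ns)$, in both orders, gives a $(c,0)$-pair $(\hat x,\nu')$ and a $(0,d)$-pair $(x',\hat\nu)$ with
\begin{equation}\label{eq:near}
\|\hat x-x\|,\ \|x'-\xs\|\le\|d\|/\omega,\qquad\|\hat\nu-\nu\|,\ \|\nu'-\ns\|\le\|c\|/\omega .
\end{equation}
Define
\begin{equation}\label{eq:defs}
\begin{aligned}
P&=f(\hat x)-\fs,&\qquad e&=\big(\hat x-\xs,\ -W^\top(\hat\nu-\ns)\big),\\
Q&=\fs-\Phi(\hat\nu),&\eta&=\big(c-W^\top(\nu'-\ns),\ x'-\xs\big),
\end{aligned}
\end{equation}
and $\sigma=\ip{c}{x-\xs}+\ip{d}{\nu-\ns}$. The numbers $P$, $Q$ and $\sigma$ are nonnegative.

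\begin{lem}[The duality gap of the nearby feasible points]\label{lem:gap}
We have $g(e)=P+Q$ and $\eta\in\partial g(e)$. Moreover,
\begin{align*}
\ip{e}{\eta}&\le\sigma+2\|c\|\|d\|/\omega,\\
\|\eta\|_\infty&\le(1+\bar w/\omega)\|c\|+\|d\|/\omega,\\
\|e\|_\infty&\le\|x-\xs\|+\bar w\|\nu-\ns\|+(\|d\|+\bar w\|c\|)/\omega .
\end{align*}
\end{lem}

\begin{proof}
The first $m$ terms of $g(e)$ add up to $P$ because $W(\hat x-\xs)=0$. The last $m$ terms add up to $\sup_a\{\fs-f(a)-\ip{\hat\nu}{Wa-b}\}=Q$. The first half of $\eta\in\partial g(e)$ restates $c-W^\top\nu'\in\partial f(\hat x)$. The second half is the conjugate form of $-W^\top\hat\nu\in\partial f(x')$. Since $W(x'-\xs)=-d$,
\[
\ip{e}{\eta}=\ip{c}{\hat x-\xs}+\ip{d}{\hat\nu-\ns}.
\]
The three estimates now follow from~\eqref{eq:near}.
\end{proof}

The next lemma is the main step. In its applications, $s$ is the speed of the algorithm.

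\begin{lem}[A length criterion]\label{lem:len}
Let $g(e)=\sum_{j=1}^ng_j(e_j)$, where the $g_j$ are closed and convex with $g_j\ge0=g_j(0)$. Let $s,\sigma:[0,\infty)\to[0,\infty)$ be measurable, with $s$ nonincreasing, and let $\eta(t)\in\partial g(e(t))$ for each $t$. Suppose that, for some $R>0$ and $K,\Lambda,a\ge1$ and all $t$,
\begin{enumerate}
\item[(i)] $\int_0^\infty(s^2+\sigma)\le R^2$;
\item[(ii)] $\|\eta(t)\|_\infty\le\Lambda s(t)$ and $\|e(t)\|_\infty\le\Lambda(R+s(t))$;
\item[(iii)] $\ip{e(t)}{\eta(t)}\le\sigma(t)+Ks(t)^2$;
\item[(iv)] $\int_t^\infty s^2\le a\big(g(e(t))+K^2s(t)^2\big)$.
\end{enumerate}
Then $\int_0^\infty s\le200\,a\big(K+\sqrt{nH}\big)R$, where $H=1+\ln(n\Lambda)$.
\end{lem}

\begin{proof}
By (i), the times with $s>R/K$ contribute at most $KR$ to $\int s$. For $k\ge0$ put $\alpha_k=2^{-k}R/K$. The set $I_k=\{t:\alpha_k/2<s(t)\le\alpha_k\}$ is an interval of finite length $\tau_k$. It remains to bound $\sum_k\alpha_k\tau_k$, where we may assume $\tau_k>0$. Let $\theta=R/\sqrt{nH}\le R$.

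Consider first the indices $k$ for which $\sigma>\theta\alpha_k$ throughout the first half of $I_k$. By (i), they contribute at most $2R^2/\theta$.

For each other index, choose $t_k$ in the first half of $I_k$ with $\sigma(t_k)\le\theta\alpha_k$, and write $e^k=e(t_k)$ and $\eta^k=\eta(t_k)$. Since $\int_{t_k}^\infty s^2\ge\tau_k\alpha_k^2/8$, condition (iv) gives
\begin{equation}\label{eq:epoch}
\alpha_k\tau_k\le8a\big(g(e^k)/\alpha_k+K^2\alpha_k\big).
\end{equation}
We have $\sum_kK^2\alpha_k\le2KR$. Convexity and (iii) give
\[
g(e^k)\le\ip{e^k}{\eta^k}\le(\theta+K\alpha_k)\alpha_k .
\]
So the indices with $K\alpha_k>\theta$ contribute at most $\sum_k2K\alpha_k\le4R$ to $\sum_kg(e^k)/\alpha_k$.

Let $\mathcal K$ be the set of the remaining indices. Every product $e^k_j\eta^k_j$ is nonnegative, so for $k\in\mathcal K$ each of them is at most $2\theta\alpha_k$. By (ii), $|\eta^k_j|\le\Lambda\alpha_k$ and $|e^k_j|\le2\Lambda R$. Let $J_{jk}$ be the segment between $0$ and $e^k_j$. For almost every $\xi\in J_{jk}$,
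\[
\frac{|g_j'(\xi)|}{\alpha_k}\le\frac{|\eta^k_j|}{\alpha_k}\le h(\xi):=\min\{\Lambda,\,2\theta/|\xi|\}.
\]
For fixed $j$ and $\xi$, the numbers $|g'_j(\xi)|/\alpha_k$ form a geometric sequence with ratio $2$. Those that do not exceed $h(\xi)$ therefore add up to at most $2h(\xi)$. Exchanging sum and integral gives
\[
\sum_{k\in\mathcal K}\frac{g(e^k)}{\alpha_k}
=\sum_{j=1}^n\sum_{k\in\mathcal K}\int_{J_{jk}}\frac{|g'_j(\xi)|}{\alpha_k}\,d\xi
\le n\int_{-2\Lambda R}^{2\Lambda R}2h(\xi)\,d\xi
=8n\theta\Big(1+\ln\frac{\Lambda^2R}{\theta}\Big).
\]
Because $\ln H\le\ln(n\Lambda)$, the last bracket is at most $3H$. Collecting all terms,
\[
\int_0^\infty s\le KR+2\sqrt{nH}\,R+8a\big(2K+4+24\sqrt{nH}\big)R ,
\]
which implies the claim.
\end{proof}

\subsection{Problem subject to inequality constraints and nonsmooth costs}

The three lemmas use no differentiability, so they also apply to methods that treat bounds and kinks exactly. We consider the primal-dual hybrid gradient method~\cite{CP},
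\begin{equation}\label{eq:pdhg}
x^{k+1}=\prox_{\tau f}(x^k-\tau W^\top\nu^k),\qquad\nu^{k+1}=\nu^k+\tau\big(W(2x^{k+1}-x^k)-b\big),
\end{equation}
the Douglas--Rachford method, which is equivalent to ADMM~\cite{EB},
\begin{equation}\label{eq:dr}
x^k=\prox_{\tau f}(\chi^k),\qquad\chi^{k+1}=\chi^k+\operatorname{Proj}_{\{Wx=b\}}(2x^k-\chi^k)-x^k,
\end{equation}
and the method of multipliers~\cite{Rock76},
\begin{equation}\label{eq:mom}
x^{k+1}\in\argmin_xf(x)+\ip{\nu^k}{Wx}+\tfrac\rho2\|Wx-b\|^2,\qquad\nu^{k+1}=\nu^k+\rho(Wx^{k+1}-b).
\end{equation}
Iteration~\eqref{eq:dr} depends on $W$ and $b$ only through the set $\{Wx=b\}$, so for it we may take the rows of $W$ to be orthonormal.

\begin{thm}[Length of discrete-time trajectories]\label{thm:disc}
There is an absolute constant $C$ such that the following hold under Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] If $0<\tau\|W\|\le1/2$, the iterates $z^k=(x^k,\nu^k)$ of~\eqref{eq:pdhg} satisfy, for every KKT pair $z^\star$,
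\[
\sum\nolimits_{k\ge0}\|z^{k+1}-z^k\|\le C\Big(\frac1{\tau\omega}+\sqrt{m\ln(2m)}\Big)\|z^0-z^\star\| .
\]
\item[(b)] If $WW^\top=I$, then for every $\tau>0$ and every fixed point $\chi^\star$ of~\eqref{eq:dr},
\[
\sum\nolimits_{k\ge0}\|\chi^{k+1}-\chi^k\|\le C\Big(\frac1\omega+\sqrt{m\ln(2m)}\Big)\|\chi^0-\chi^\star\| .
\]
\item[(c)] For every $\rho>0$ and every optimal multiplier $\ns$, each sequence generated by~\eqref{eq:mom} satisfies
\[
\rho\sum\nolimits_{k\ge1}\|Wx^k-b\|=\sum\nolimits_{k\ge0}\|\nu^{k+1}-\nu^k\|\le C\sqrt{m\ln\big(2m\|W\|/\omega\big)}\,\|\nu^0-\ns\| .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~A.

\begin{rem}[Integer constraint matrices]
Suppose that $W$ has integer entries of absolute value at most $\Delta$. Every basis has $|\det W_B|\ge1$, so $\|W\|/\omega\le\|W\|^p\le(m\Delta)^p$. The factor in (c) is then $O(\sqrt{mp\ln(2m\Delta)})$, for arbitrary real demands and arbitrary costs.
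\end{rem}

The same slope estimate gives a property of the problem itself. For finite costs with box constraints, the set $\partial f(x)+\operatorname{range}W^\top$ below is the subdifferential of the cost restricted to the feasible set.

\begin{thm}[Kurdyka--\L{}ojasiewicz inequality for~\eqref{eq:prob}]\label{thm:KL}
Let Assumption~\ref{ass} hold, let $R>0$, and put $\Lambda=1+\bar w/\omega$. Let $X$ be the set of all $x$ with $Wx=b$, $\|x-\xs\|_\infty\le R$ and $\fs<f(x)<\infty$. There is a continuous, concave, increasing function $\varphi$, defined on an interval that contains $0$ and $f(X)-\fs$, with $\varphi(0)=0$ and $\varphi\le2m\Lambda R$, such that
\[
\varphi'_-\big(f(x)-\fs\big)\,\|c\|\ge1\qquad\text{for all }x\in X,\ c\in\partial f(x)+\operatorname{range}W^\top .
\]
Here $\varphi'_-$ is the left derivative.
\end{thm}

\begin{proof}
We may assume that $X$ is nonempty. Let $\Omega$ be the set of pairs $(j,\xi)$ with $j\le m$ and $|\xi|\le R$ for which $g_j'(\xi)$ exists and is nonzero. Its Lebesgue measure $A$ is at most $2mR$. Let $\psi:(0,A)\to(0,\infty)$ be the nondecreasing rearrangement of $|g'_j(\xi)|$ on $\Omega$. The function $\Theta(a)=\int_0^a\psi$ is convex and strictly increasing. Put $\varphi=\Lambda\Theta^{-1}$.

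Given $x$ and $c$, choose $\nu$ so that $(x,\nu)$ is a $(c,0)$-pair. Then $\hat x=x$ in~\eqref{eq:near}. By Lemma~\ref{lem:gap}, $|g'_j|\le\Lambda\|c\|$ almost everywhere between $0$ and $x_j-\xs_j$. Let $a_c$ be the measure of the part of $\Omega$ on which $|g_j'(\xi)|\le\Lambda\|c\|$. Then
\[
f(x)-\fs=\sum\nolimits_{j\le m}g_j(x_j-\xs_j)\le\Theta(a_c).
\]
Hence $a=\Theta^{-1}(f(x)-\fs)$ lies in $(0,a_c]$, and $0<\Theta'_-(a)\le\Lambda\|c\|$. The claim follows from $\varphi'_-(\Theta(a))=\Lambda/\Theta'_-(a)$.
\end{proof}

Replacing $\varphi'(t)$ by its average over $[t/2,t]$ gives the continuously differentiable form used in~\cite{ABS}, and at most doubles $\varphi$. Thus the failure of the KL inequality found in~\cite{BDLM} cannot be produced from finite scalar convex costs, boxes and affine constraints.

\section{Examples}\label{sec:ex}

Two explicit families show that~\eqref{eq:main} has the right worst-case order, apart from the logarithm. In both, $\rho=1$, $\beta_k=1$, $b=0$ and $\bar b=0$, and the only equilibrium is $\zeta^\star=0$. We write $R=\|\zeta(0)\|_L$.

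\begin{prop}[Tightness of Theorem~\ref{thm:flow}]\label{prop:lower}
There are instances with quadratic costs, $\bar w\le\sqrt2$ and $\bar\lambda\le2$ that have the following properties.
\begin{enumerate}
\item[(a)] For any $N\ge2$ and $\mu,\delta\in(0,1]$, there is an instance with $\bar N=N$, $\ul\in[\mu,2\mu]$ and $\omega\in[\delta/2,\delta]$ in which some trajectory has length at least $\kappa R/C$, where $R>0$ and $C$ is absolute.
\item[(b)] For any $m$, there is an instance with $\kappa=2$ in which some trajectory has length at least $0.85\sqrt m\,R$, where $R>0$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Take $p=2$ and one variable per agent. Agents $1$ and $2$ have zero cost and weights $w^1=(1,\delta)^\top$ and $w^2=(1,0)^\top$. The other agents have zero weights and cost $x^2/2$. The only basis has determinant of modulus $\delta$ and norm in $[1,2]$, so $\omega\in[\delta/2,\delta]$. Both layers are complete graphs on $\VV$, with weight $\mu/(N-1)$ on the edges at agent $1$ and weight $1/(N-1)$ on the others. The positive Laplacian eigenvalues are $\mu N/(N-1)$ and, if $N>2$, $1+\mu/(N-1)$. In particular $\kappa\le6\sqrt{N/\mu}/\delta$.

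Start from $x=0$, $y=0$, $v^1=(-\delta,1)/\sqrt N$ and $v^l=(0,1)/\sqrt N$ for $l\ge2$. Then $R\ge1$, and initially $q=0$, $\Psi^\top v=0$ and $v^\top Lv=\mu\delta^2/N$. Use the function $V$ and the nonincreasing speed $s$ from Step~1 of Appendix~A. We have
\[
s(0)^2=\|Lv\|^2+2v^\top Lv\le4\mu\delta^2/N .
\]
Along this trajectory $\nabla f(x)\equiv0$, so~\eqref{eq:V} gives $-\frac d{dt}V(\zeta)\le s^2\le s(0)s$. The trajectory tends to $0$ by Theorem~\ref{thm:flow}. Therefore
\[
\int_0^\infty s\ge\frac{V(\zeta(0))}{s(0)}\ge\frac{R^2\sqrt{N/\mu}}{4\delta}\ge\frac{\kappa R}{24}.
\]
Since $s\le C\|\dot\zeta\|_L$, the claim follows.

(b) We adapt the separated time scales of~\cite{GBR}. Take one agent, $W=I_m$ and $f_j(x)=\gamma_jx^2/2$, where $2\gamma_j+1=\mu_j+2/\mu_j$ and $\mu_j=30^{-j}$. The pairs $(x_j,v_j)$ evolve independently, with characteristic polynomial $z^2+(2\gamma_j+1)z+2$. One root is $-\mu_j$. Start each pair at a unit eigenvector for this root, so that $R=\sqrt m$. The intervals $[0.1/\mu_j,3/\mu_j)$ are disjoint, and during the $j$th of them the $j$th pair travels $\exp(-0.1)-\exp(-3)>0.85$.
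\end{proof}

\section{Conclusions}

For separable convex costs, the ratio between the length of an augmented Lagrangian trajectory and its initial error is bounded independently of the costs. For the cluster-based algorithm with a common penalty parameter, we determined the worst-case ratio up to a factor $\sqrt{\log m}$. Appendix~B shows that separability cannot be dropped. The results bound the distance traveled. They do not bound the time needed to come close to a minimizer, and $\omega$ can be exponentially small in $p$. We have not treated agent-dependent penalty parameters or time-varying data, and we do not know whether the logarithms in Theorems~\ref{thm:flow} and~\ref{thm:disc} are necessary.

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Put $R=\|\zeta(0)-\zeta^\star\|_L$, which we may assume positive, and $\varrho=\rho/(1+\rho)$. The constant $C$, and the constants in $O(\cdot)$, may change from line to line. They depend only on $\rho$ and on upper bounds for $\bar w$ and $\bar\lambda$. We verify the conditions of Lemma~\ref{lem:len} after an initial time $t_1\le1$.

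\emph{Step 1: contraction.} We use the quadratic Lyapunov function of~\cite{MK},
\[
2V(\zeta)=\|x\|^2+\|v\|^2+\rho\|v+y\|^2+(1+\rho)\,y^\top L^+y .
\]
On $\{Sy=0\}$ it satisfies $\|\zeta\|_L^2\le2V(\zeta)\le C\|\zeta\|_L^2$. Let $\Delta$ denote the difference between two solutions. Since $\Delta q=\Psi\Delta x-\Delta y$ and $\Delta y\in\operatorname{range}L$, differentiation gives
\begin{equation}\label{eq:V}
\tfrac d{dt}V(\Delta\zeta)=-(1+\rho)\ip{\Delta x}{\Delta\nabla f}-\rho\|\Delta q\|^2-\Delta v^\top L\Delta v .
\end{equation}
Let $\sigma=\ip{x-\xs}{\nabla f(x)-\nabla f(\xs)}$. Comparison with $\zeta^\star$ shows that the solution exists for all time and that
\begin{equation}\label{eq:fejer}
\|\zeta(t)-\zeta^\star\|_L\le CR,\qquad\int_0^\infty\big(\sigma+\|q\|^2+v^\top Lv\big)\,dt\le CR^2 .
\end{equation}
Next compare $\zeta(t+h)$ with $\zeta(t)$, integrate~\eqref{eq:V} over a bounded interval, divide by $h^2$, and let $h\to0$. Since $\zeta$ is continuously differentiable, the speed $s=\sqrt{2V(\dot\zeta)}$ is nonincreasing and
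\begin{equation}\label{eq:qdot}
2\rho\int_t^\infty\|\dot q\|^2\le s(t)^2 .
\end{equation}
Explicitly, $s^2=\|\dot x\|^2+\|\dot v\|^2+\rho\|q\|^2+(1+\rho)v^\top Lv$.

Put $u=\nabla f(x)+\Psi^\top v=-\dot x/(1+\rho)-\varrho\Psi^\top q$, so that $\|u\|\le Cs$. From $\Psi\dot x=\dot q+Lv$ we obtain
\begin{equation}\label{eq:fdot}
\tfrac d{dt}\Big(f(x)+\tfrac\varrho2\|q\|^2\Big)=-\frac{\|\dot x\|^2}{1+\rho}-\varrho\ip{q}{Lv}-\ip{v}{\dot q}-v^\top Lv .
\end{equation}

\emph{Step 2: the initial interval.} Write $\dot x=-(1+\rho)\gamma+h$ with $\gamma=\nabla f(x)-\nabla f(\xs)$. By~\eqref{eq:fejer}, the quantities $\|h\|$, $\|q\|$, $\|\dot v\|$ and $\sqrt{v^\top Lv}$ are at most $CR$. By separability and convexity, $\gamma_j$ is zero or has the sign of $x_j-\xs_j$. Hence, almost everywhere,
\[
\tfrac d{dt}|x_j-\xs_j|\le-(1+\rho)|\gamma_j|+|h_j| .
\]
Summing over $j$ and integrating gives $\int_0^1\|\gamma\|_1\le C\sqrt m\,R$. Therefore
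\begin{equation}\label{eq:init}
\int_0^1s\le C\sqrt m\,R .
\end{equation}

Choose $t_1\in[0,1]$ with $\sigma(t_1)\le CR^2$, and let
\[
J=f(x)-\fs+\ip{v}{q}+\tfrac\varrho2\|q\|^2 .
\]
Convexity gives $0\le f(x)-\fs+\ip{v^\star}{q}\le\sigma$. Thus $J(t_1)\le CR^2$, and $J\ge-CR^2$ at all times. By~\eqref{eq:fdot} and $\dot v=q-Lv$,
\[
\dot J\le-\|\dot x\|^2/(1+\rho)+C\big(\|q\|^2+v^\top Lv\big).
\]
Together with~\eqref{eq:fejer}, this yields
\begin{equation}\label{eq:cond1}
\int_{t_1}^\infty(s^2+\sigma)\le CR^2 .
\end{equation}

\emph{Step 3: the nearby feasible points.} Let $\nu_k$ be the average of $v^l_k$ over $l\in\VV_k$, and put $\tilde v=v-S^\top\nu$. Then $\|\tilde v\|\le s/\sqrt{\ul}$. At each time, $(x,\nu)$ is a $(c,d)$-pair with $c=u-\Psi^\top\tilde v$ and $d=-Sq$, and $\sigma$ equals $\ip{c}{x-\xs}+\ip{d}{\nu-\ns}$. We have
\[
\|c\|\le C\big(1+1/\sqrt{\ul}\big)s,\qquad\|d\|\le C\sqrt{\bar N}\,s .
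\]
Construct $\hat x,\hat\nu,x',P,Q,e,\eta$ as in~\eqref{eq:near}--\eqref{eq:defs}. They are used only pointwise, so no regularity in $t$ is needed. By~\eqref{eq:kappa},
\begin{equation}\label{eq:cross}
\|c\|\|d\|/\omega\le C\kappa s^2,\qquad\|S^\top\hat\nu-v\|\le C\kappa s .
\end{equation}
Lemma~\ref{lem:gap} and~\eqref{eq:fejer} now give
\begin{equation}\label{eq:cond23}
\|\eta\|_\infty\le C\kappa s,\qquad\|e\|_\infty\le C(R+\kappa s),\qquad\ip{e}{\eta}\le\sigma+C\kappa s^2 .
\end{equation}

\emph{Step 4: a descent function.} Let $\pi(a)=\inf\{f(x):Wx=a\}$. This function is convex. It is finite because $W$ is onto and $\pi(a)\ge\fs-\ip{\ns}{a-b}$, so it is locally Lipschitz. Since $(x',\hat\nu)$ is a $(0,d)$-pair,
\begin{equation}\label{eq:pi}
-\hat\nu\in\partial\pi(Wx),\qquad\pi(Wx)=\fs-Q+\ip{\hat\nu}{d}.
\end{equation}
Define
\[
E=f(x)+\fs-2\pi(Wx)-\ip{v}{q}+\tfrac\varrho2\|q\|^2+\tfrac{1+\varrho}2\,v^\top Lv .
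\]
Potentials that combine a primal and a dual gap appear in~\cite{HL}, where they are used together with an error bound.

We have $\ip{v}{q}=-\ip{\nu}{d}+\ip{\tilde v}{q}=-\ip{\hat\nu}{d}+O(\kappa s^2)$. With~\eqref{eq:pi}, this gives
\[
E=f(x)-\pi(Wx)+Q+O(\kappa s^2).
\]
The subgradient inequality at $x$, evaluated at $\hat x$, gives $f(x)\le\fs+P+\ip{c}{x-\hat x}+\ip{\nu}{d}$. Hence
\[
0\le f(x)-\pi(Wx)\le P+Q+2\|c\|\|d\|/\omega ,
\]
and consequently
\begin{equation}\label{eq:Ebound}
-C\kappa s^2\le E\le2g(e)+C\kappa s^2 .
\end{equation}

The function $E$ is locally Lipschitz in $t$. By~\eqref{eq:pi}, $\frac d{dt}\pi(Wx)=-\ip{S^\top\hat\nu}{\dot q}$ wherever the derivative exists. Using~\eqref{eq:fdot} and $q=\dot v+Lv$, we find that almost everywhere
\[
\dot E=-\frac{\|\dot x\|^2}{1+\rho}-\|\dot v\|^2-v^\top Lv-\varrho\|Lv\|^2+2\ip{S^\top\hat\nu-v}{\dot q}.
\]
By~\eqref{eq:cross} and Young's inequality,
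\[
\dot E\le-s^2/C+C\kappa^2\|\dot q\|^2 .
\]
Integrate from $t$ onward, and use~\eqref{eq:qdot}, \eqref{eq:Ebound} and the monotonicity of $s$. The result is
\begin{equation}\label{eq:cond4}
\int_t^\infty s^2\le C\big(g(e(t))+\kappa^2s(t)^2\big).
\end{equation}

\emph{Step 5: conclusion.} By~\eqref{eq:cond1}, \eqref{eq:cond23} and~\eqref{eq:cond4}, Lemma~\ref{lem:len} applies on $[t_1,\infty)$ with $n=2m$, $K=\Lambda=C\kappa$, $a=C$, and $CR$ in place of $R$. Since $m\ln\kappa\le m\ln m+\kappa$, it gives
\[
\int_{t_1}^\infty s\le C\big(\kappa+\sqrt{m\ln(2m)}\big)R .
\]
Adding~\eqref{eq:init} and using $\|\dot\zeta\|_L\le s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
All constants in this proof are absolute. For each method we identify pairs $z^k=(x^k,\nu^k)$ with residuals $r^k=(c^k,d^k)$, and a symmetric matrix $M$ with spectrum in $[\frac12,\frac32]$, such that
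\begin{equation}\label{eq:step}
\ip{r^j}{z^{k+1}-z^k}=-\ip{r^j}{M^{-1}r^{k+1}}\qquad\text{for all }j,k .
\end{equation}
We put $s_k^2=\ip{r^k}{M^{-1}r^k}$ and $\sigma_k=\ip{r^k}{z^k-z^\star}\ge0$. In each case $R$ denotes the initial distance in the statement.

\emph{Method~\eqref{eq:pdhg}.} Multiplying $f$, $W$ and $b$ by $\tau$ reduces to $\tau=1$ and $\|W\|\le\frac12$, without changing the iterates or the KKT pairs. As in~\cite{HY}, let
\[
M=\begin{bmatrix}I&-W^\top\\-W&I\end{bmatrix}.
\]
For $k\ge1$, the pair $z^k$ has residual $r^k=M(z^{k-1}-z^k)$. So~\eqref{eq:step} holds. In the norm defined by $M$ we have $s_k=\|z^k-z^{k-1}\|_M$ and
\[
\|z^{k-1}-z^\star\|_M^2-\|z^k-z^\star\|_M^2=s_k^2+2\sigma_k .
\]

\emph{Method~\eqref{eq:dr}.} Absorb $\tau$ into $f$ and take $M=I$. For $k\ge0$ set
\[
\nu^k=-W(\chi^k-x^k),\qquad c^k=\chi^k-x^k+W^\top\nu^k,\qquad d^k=b-Wx^k .
\]
Then $z^k$ is a $(c^k,d^k)$-pair, $Wc^k=0$, and
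\[
\chi^k=x^k+c^k-W^\top\nu^k,\qquad\chi^{k+1}-\chi^k=-c^k+W^\top d^k .
\]
Hence $s_k=\|\chi^{k+1}-\chi^k\|$, and the fixed point $\chi^\star$ gives a KKT pair $z^\star$. Splitting these identities along $\ker W$ and its orthogonal complement shows that $x^{k+1}-x^k$ projects to $-c^{k+1}$ on $\ker W$, and that $\nu^{k+1}-\nu^k=-d^{k+1}$. This proves~\eqref{eq:step}. Expanding the square gives
\[
\|\chi^k-\chi^\star\|^2-\|\chi^{k+1}-\chi^\star\|^2=s_k^2+2\sigma_k ,
\]
and monotonicity of $\partial f$ gives $\|z^k-z^\star\|\le\|\chi^k-\chi^\star\|$.

\emph{Method~\eqref{eq:mom}.} Rescaling $(W,b)$ and $f$ multiplies all multipliers by one constant, so we may assume $\|W\|=\rho=1$. For $k\ge1$, the pair $z^k$ has residual $r^k=(0,\nu^{k-1}-\nu^k)$. So~\eqref{eq:step} holds with $M=I$, and
\[
\|\nu^{k-1}-\ns\|^2-\|\nu^k-\ns\|^2=s_k^2+2\sigma_k .
\]

In all three cases, $\sum_k(s_k^2+\sigma_k)\le CR^2$. Combining~\eqref{eq:mono} with~\eqref{eq:step} gives $\ip{r^k-r^{k+1}}{M^{-1}r^{k+1}}\ge0$, and therefore
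\begin{equation}\label{eq:firm}
s_{k+1}^2+\tfrac23\|r^{k+1}-r^k\|^2\le s_k^2 .
\end{equation}
Construct $\hat z^k=(\hat x^k,\hat\nu^k)$, $e^k$ and $\eta^k$ from $z^k$ as in~\eqref{eq:near}--\eqref{eq:defs}. Since $\eta^{k+1}\in\partial g(e^{k+1})$,
\begin{equation}\label{eq:gstep}
g(e^{k+1})-g(e^k)\le\ip{\eta^{k+1}}{e^{k+1}-e^k}=\ip{r^{k+1}}{\hat z^{k+1}-\hat z^k}.
\end{equation}

\emph{Parts (a) and (b).} After the normalizations, $\omega\le1$ and $\bar w\le1$. Let $\varepsilon^k=\hat z^k-z^k$, so that $\|\varepsilon^k\|\le Cs_k/\omega$. Put $E_k=g(e^k)-\ip{r^k}{\varepsilon^k}$. By~\eqref{eq:step}, \eqref{eq:gstep}, Young's inequality and~\eqref{eq:firm},
\begin{align*}
E_{k+1}-E_k&\le-s_{k+1}^2-\ip{r^{k+1}-r^k}{\varepsilon^k}\\
&\le-s_{k+1}^2+\tfrac12s_k^2+C\omega^{-2}(s_k^2-s_{k+1}^2).
\end{align*}
Summing, and using $|E_k-g(e^k)|\le Cs_k^2/\omega$ and $g\ge0$, we obtain
\[
\sum\nolimits_{j\ge k}s_j^2\le C\big(g(e^k)+\omega^{-2}s_k^2\big).
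\]
Regard the sequences as step functions on unit intervals. We have verified conditions (i) and (iv) of Lemma~\ref{lem:len}, with $n=2m$, $K=\Lambda=C/\omega$, $a=C$, and $CR$ in place of $R$. Conditions (ii) and (iii) follow from Lemma~\ref{lem:gap} and $\|z^k-z^\star\|\le CR$. The bounds in (a) and (b) follow as in Step~5 above.

\emph{Part (c).} Here $c^k=0$, so $\hat\nu^k=\nu^k$ and $P=0$. We keep only the last $m$ coordinates of $g$, $e^k$ and $\eta^k$, which does not change $g(e^k)$. Then $\|e^k\|_\infty\le R$, $\|\eta^k\|_\infty\le s_k/\omega$ and $\ip{e^k}{\eta^k}=\sigma_k$. Inequality~\eqref{eq:gstep} becomes $g(e^{k+1})-g(e^k)\le-s_{k+1}^2$, so
\[
\sum\nolimits_{j\ge k}s_j^2\le g(e^k)+s_k^2 .
\]
Lemma~\ref{lem:len} with $n=m$, $K=a=1$ and $\Lambda=1/\omega$ gives (c).
\end{proof}

\section*{Appendix B}

We show that no cost-independent bound holds when a cost may couple two variables. Take one agent with $W=[\,0\ \ 1\,]$, $b=0$ and $\rho=1$, so that $m=\kappa=2$. For $\gamma>0$ and $0<\vartheta<\pi/2$, let
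\[
f(x)=\tfrac\gamma2\,(x_1\sin\vartheta+x_2\cos\vartheta)^2 .
\]
The only KKT pair is the origin. System~\eqref{eq:alg} is linear in $(x_1,x_2,v)$, with characteristic polynomial
\[
z(z^2+z+2)+2\gamma\big(z^2+z\sin^2\vartheta+2\sin^2\vartheta\big).
\]
As $\gamma\to\infty$, two of its roots tend to the roots of the quadratic that multiplies $\gamma$. These have negative real part and satisfy $|z|/|\operatorname{Re}z|=2\sqrt2/\sin\vartheta$. For large $\gamma$, a complex solution that starts at a unit eigenvector therefore has length at least $2/\sin\vartheta$. Its real or its imaginary part is a trajectory with initial error at most $1$ and length at least $1/\sin\vartheta$. This is unbounded as $\vartheta\to0$, although $W$ is fixed.

\end{document}
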